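# Long-Range Haplotype Assembly from Mate-Pair Reads with Arbitrary Insert Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mate-pair read is a noisy measurement of the relative phase of two SNPs. The known coverage formulas for haplotype assembly ask for every SNP to be correct, and by that standard long inserts stop helping once the mean separation reaches two SNPs. In this paper, we study how reliably, and over what distance, a given coverage phases a chromosome. For an arbitrary aperiodic insert size distribution, we give a formula for the optimal probability of misphasing two SNPs at any distance. It is accurate up to a constant factor and an arbitrarily small relative change in coverage, uniformly in the distribution. The coverage needed to phase over a given distance follows, with its sharp leading constant whenever that coverage diverges. The analysis relates noisy reads to noiseless ones, and noiseless reads to an Ising chain.

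## I. Introduction

The two copies of a human chromosome differ at scattered positions called single nucleotide polymorphisms (SNPs). Haplotype assembly is the task of deciding from sequencing reads which alleles lie on the same copy. A mate-pair read covers two SNPs, a random number $W$ of SNPs apart, and reports their relative phase. If each base is misread with probability $p$, the report is wrong with probability $\theta=2p(1-p)$.

Kamath, Şaşoğlu and Tse [1] showed that, for bounded $W$, recovering all $n$ SNPs takes
$$\frac{n\log n}{\min\{\mathbb E W,2\}\,H}\quad\text{reads},\qquad H=1-e^{-D(0.5\|\theta)}=1-2\sqrt{\theta(1-\theta)} .$$
This formula gives no credit to long inserts, because perfect recovery is spoiled by a single poorly covered SNP. In practice, an assembly is judged by its error rate and by the length of its phased blocks, and libraries with a long tail of insert sizes phase entire chromosomes at modest coverage [2].

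In this paper, we characterize both quantities. Suppose that there are $c$ reads per SNP, and let $T(k)=\mathbb E\min\{W,k\}$. We show that phase is retained up to the first distance $\xi$ at which $\log \xi\ge cH\,T(\xi)$. The best probability of error for two SNPs at distance $\ell$ behaves as
$$\sup_{k\le \xi}\ k\min\{k,\ell\}\,e^{-2cH\,T(k)} .$$
Hence the number of reads per SNP needed to phase over distance $\ell$ is asymptotically
$$\frac1H\,\max_{k\le \ell}\frac{\log k}{\mathbb E\min\{W,k\}}$$
when this quantity diverges, and is bounded otherwise. The exponent $\min\{\mathbb EW,2\}$ of [1] is the case $\ell=1$ of the error formula. Logarithms are natural unless a base is shown.

Earlier information-theoretic work on this model [1], [3]–[5] concerns perfect recovery. Long-range order has been studied mostly for ferromagnets and percolation, which correspond to noiseless reads. Power laws were treated in [6], [7], and the sharp amplitude for the inverse-square law was found in [8], [9] (see also [10]). The closest result is that of Wang, Li, Chen and Yao [11]. In our notation, they prove that an Ising chain orders at some positive temperature exactly when $\liminf T(k)/\log k>0$. An isoperimetric criterion for percolation is given in [12]. With noise, long-range recovery is known on grids [13], and Okuyama and Ohzeki proved ordering on the Nishimori line for certain long-range couplings (see the discussion in [14]). The general converse of [15] has $(1-2\theta)^2$ in place of $H$. We go beyond the existence of order and determine the coverage, the block length and the error exponent, with noise and at every distance.

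We borrow several tools. Section III uses the inequalities of Ginibre [16] and Lebowitz [17], and a telescoping sum from the surface tension bound of [18]. Lemma IV.1 sharpens the chaining argument by which Easo, Severo and Tassion count cutsets [19]. Section V uses a truncated second moment of the kind familiar from multiplicative chaos [20].

## II. Reads with arbitrary insert sizes

We index the SNPs by $\mathbb Z$, and return to finite chromosomes in Section VI. The haplotype $(S_x)$ consists of independent uniform bits. Let $p_j=P(W=j)$ for $j\ge1$, and let $\mathbf p=(p_j)$. Independently, each pair $\{x,x+j\}$ receives $\mathrm{Poiss}(cp_j)$ reads. Each read reports $S_x\oplus S_{x+j}$, and is wrong independently with a fixed probability $\theta\in(0,\frac12)$. Let $P_e(\ell)$ be the least probability of error in estimating $S_0\oplus S_\ell$ from all the reads.

Nothing links odd and even SNPs if $W$ is always even, so we need a quantitative form of the GCD condition of [1].

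**Definition 1.** The weights $\mathbf p$ are *$L$-aperiodic* if there is a random finite sequence of integer steps with sum $1$ in which, for each $j$, the expected number of steps $\pm j$ is at most $Lp_j$.

Every distribution whose support has GCD $1$ is $L$-aperiodic for some $L$. Every nonincreasing distribution is $2$-aperiodic: step by $W$, and then by $-(W-1)$ if $W>1$.

For $\beta>0$, define
$$\xi(\beta)=\inf\{k\ge1: k\ge e^{\beta T(k)}\},\qquad \Phi_\ell(\beta)=\sup_{k\le\xi(\beta)}k\min\{k,\ell\}\,e^{-2\beta T(k)},\qquad \Lambda_\ell=\max_{k\le\ell}\frac{\log k}{T(k)} .$$
Here $k$ runs over positive integers, and $\xi$ may be infinite. To interpret $\Phi_\ell$, note that on average $2cT(k)$ reads leave an interval of length $k$. About $k\min\{k,\ell\}$ intervals of roughly that length separate $0$ from $\ell$.

**Theorem II.1.** *Let $0<\epsilon<1$.*

*(a) There is $C=C(\epsilon,\theta,L)$ such that for every $L$-aperiodic $W$, every $c>0$ and every $\ell\ge1$,*
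$$C^{-1}\,\Phi_\ell\big((1+\epsilon)cH\big)\ \le\ P_e(\ell)\ \le\ C\,\Phi_\ell\big((1-\epsilon)cH\big).$$

*(b) If $cH\,T(k)\le(1-\epsilon)\log k$ and $\ell>k$, then $P_e(\ell)\ge\frac12-o(1)$ as $k\to\infty$, uniformly in $W$, $c$ and $\ell$.*

The proof occupies Sections III–V. Since $T$ is nondecreasing and $T(1)=1$, the definition of $\xi$ gives
$$ke^{-\beta T(k)}\le2\ \ \text{ for }k\le\xi,\qquad \max\big\{e^{-2\beta},\min\{1,\ell/\xi\}\big\}\le\Phi_\ell(\beta)\le4. \tag{1}$$

**Corollary II.2.** *Let $W$ and $c$ vary with $\ell$, with $L$ fixed. If $c\to\infty$ and $cH\ge(1+\epsilon)\Lambda_\ell$, then $\max_{\ell'\le\ell}P_e(\ell')\to0$. If $\Lambda_\ell\to\infty$ and $cH\le(1-\epsilon)\Lambda_\ell$, then $P_e(\ell')\to\frac12$ uniformly over $\ell'>2\ell^{1-\epsilon/2}$.*

*Proof.* If $\beta\ge\Lambda_\ell$, then $\min\{k,\ell\}e^{-\beta T(k)}\le e^{-(\beta-\Lambda_\ell)}$ for all $k$. By (1), $\Phi_{\ell'}(\beta)\le2e^{-(\beta-\Lambda_\ell)}$ for $\ell'\le\ell$. The first claim follows from (a) with a smaller $\epsilon$.

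For the second claim, let $k^*\ge e^{\Lambda_\ell}$ attain $\Lambda_\ell$. Apply (b) with $\epsilon/2$ and $k=\lceil (k^*)^{1-\epsilon/2}\rceil$. ∎

**Example 1.** Fix an aperiodic $W$ and let $c\to\infty$. For any $K$, the terms of $\Phi_1(\beta)$ with $k\le K$ are at most $Ke^{-2\beta}$, and the others are at most $2e^{-\beta T(K)}$. Together with (1), this gives
$$P_e(1)=e^{-(1+o(1))\,cH\min\{\mathbb EW,2\}} .$$
We thus recover the averaged free distance of [1], now also for unbounded $W$.

**Example 2.** At long range, the tail of $W$ determines the coverage $\Lambda_\ell/H$.

| Insert sizes | $\Lambda_\ell$ |
|---|---|
| fixed, with finite mean | $\sim\log \ell/\mathbb EW$ |
| uniform on $\{1,\dots,w\}$ | $2\log \ell/(w+1)+O(1)$ |
| $P(W>k)\sim a/(k\log^{s}k)$, $0<s<1$ | $\sim(1-s)\log^s\ell/a$ |
| $P(W>k)\ge a/k$ | $O(1)$ |
| $w$ with probability $\tau\to0$ and otherwise $1$, where $\tau w\ge\log\ell$ and $\tau\ell\ge1$ | $\sim\log(1/\tau)$ |

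We use the following notation. A pair of length $j$ has weight $p_j$, and $\mathrm{wt}(F)$ is the total weight of a set $F$ of pairs. For $A\subset\mathbb Z$, let $\partial A$ be the set of pairs with exactly one end in $A$. Let $e_j(A)$ count those of length $j$, and put $d(A)=\mathrm{wt}(\partial A)$. An interval of length $k$ has $d=2T(k)$. Since $e_{|i\pm j|}\le e_i+e_j$, aperiodicity gives
$$e_1(A)\le L\,d(A). \tag{2}$$
Constants $C$ depend only on $\epsilon,\theta,L$, and may change from line to line.

## III. Noiseless reads

With noiseless reads, two SNPs can be phased exactly when a chain of reads joins them. Let $\omega_b$ be the random graph on $\mathbb Z$ in which each pair of length $j$ is an edge with probability $1-e^{-bp_j}$, independently. In this section $\mathbf p$ has finite support and total mass at most $1$, and $T(k)=\sum_jp_j\min\{j,k\}$.

**Theorem III.1.** *For $0<\epsilon\le\frac17$, $\delta>0$ and $L\ge1$, there is $b_0$ with the following property. Suppose that $\mathbf p$ is $L$-aperiodic, $b\ge b_0$, and $bT(k)\ge(1+7\epsilon)\log k$ for all $k\le R$. Then any two SNPs at distance at most $R$ are connected in $\omega_{(1+\epsilon)b}$ with probability at least $1-\delta$.*

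### A. An Ising chain

Consider spins $\sigma_x=\pm1$ on a ring $\mathbb Z_n$, where $n$ is much larger than every distance that occurs below. For couplings $K=(K_j)\ge0$ and a field $h\ge0$, give $\sigma$ the weight
$$\exp\Big(\tfrac12\sum_{x,j}K_j\sigma_x\sigma_{x+j}+h\sum_x\sigma_x\Big).$$
Write $\mu_K(h)=\langle\sigma_0\rangle$, $G_{K,h}(x)=\langle\sigma_0\sigma_x\rangle$ and $G_K=G_{K,0}$. By Griffiths' inequalities these are nonnegative and nondecreasing in $K$ and $h$, and
$$G_K(x+y)\ge G_K(x)G_K(y),\qquad G_{K,h}(x)\ge\mu_K(h)^2 .$$
We also use two known inequalities, derived in the Appendix. With $K$ suppressed, they read
$$G_h(j)-G(j)\ \ge\ |G_h(x)G(x+j)-G(x)G_h(x+j)|, \tag{3}$$
$$\frac{\partial G(y)}{\partial K_j}\ \ge\ \frac12\sum_x|G(x)G(y-x-j)-G(x+j)G(y-x)|. \tag{4}$$

By the random-cluster representation, $G_K(x)$ is at most the probability that $0$ and $x$ are connected when edges are independently open with probabilities $1-e^{-K_j}$ [21, Chs. 1 and 3]. Finite-range clusters on $\mathbb Z$ are almost surely finite, so this probability tends to its value on $\mathbb Z$ as $n\to\infty$. It is therefore enough to show that $G_{(1+\epsilon)b\mathbf p}\ge1-\delta$ on $[0,R]$.

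**Lemma III.2.** *(i) If the random variable $X$ has all atoms at most $1/v$, then $\mu_K(h)^2\ge\mathbb EG_K(X)-1/(hv)$.*

*(ii) Suppose that $\mu_K(h)^2\ge Q\ge\frac12$, and let $a>0$. There are $\Delta_j\ge0$ with $\sum_jp_j\Delta_j\le2h/a$ such that, for all positive integers $j_1,\dots,j_N$ (with $N\ge0$) and all $z\in\mathbb Z$,*
$$G_{K+a\mathbf p}(j_1+\dots+j_N+z)\ \ge\ Q-4\sum_i\Delta_{j_i}-8L|z|h/a .$$

*Proof.* (i) For $s\le h$, the covariances $G_{K,s}(x)-\mu_K(s)^2$ are nonnegative and sum to $\mu_K'(s)$. Hence $\mathbb EG_K(X)\le\mu_K(h)^2+\mu_K'(s)/v$. Average over $s\in[0,h]$.

(ii) Let $\mathcal Z_{t,h}$ be the partition function with couplings $K+ta\mathbf p$. The function $\frac1n\log(\mathcal Z_{t,h}/\mathcal Z_{t,0})$ takes values in $[0,h]$. Its derivative in $t$ is $\frac a2\sum_jp_j\Delta_j$, where $\Delta_j=G_h(j)-G(j)$ at these couplings. We can therefore fix $t\in[0,1]$ with $\sum_jp_j\Delta_j\le2h/a$.

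Let $\rho=G/G_h$, so that $\rho(0)=1$. Since $G_h\ge\frac12$, inequality (3) gives $|\rho(x+j)-\rho(x)|\le4\Delta_j$. Averaging over the steps of Definition 1 gives $|\rho(x+1)-\rho(x)|\le8Lh/a$. The claim follows because $G_{K+a\mathbf p}\ge\rho G_h\ge Q-(1-\rho)$. ∎

The next lemma is the source of the sharp constant. Let $g_K=-\log G_K$, which is even and subadditive. We call $\sum_jjK'_j$ the *cost* of a coupling vector $K'$.

**Lemma III.3.** *Let $k\le r$. Suppose that $g_K\le\alpha$ on $[0,k]$ and $g_K\le\gamma$ on $[0,r]$. Let $K'\ge0$ be supported on $[1,k]$ and have cost $u$. Then*
$$\bar g:=\frac1r\sum_{y=1}^rg_{K+K'}(y)\ \le\ \alpha+\gamma\Big(\frac kr+\exp(-e^{-2\gamma}u)\Big),$$
*and $g_{K+K'}\le3\bar g$ on $[0,r]$.*

*Proof.* The hypotheses persist along the path $K+tK'$. Fix $j\le k<y\le r$, and put $\phi(x)=g(y-x)-g(x)$. For $0\le x\le y-j$, both products in the $x$th term of (4) are at least $e^{-2\gamma}$. That term is thus at least $e^{-2\gamma}(\phi(x)-\phi(x+j))$. These differences telescope, and $\phi(y-x)=-\phi(x)$. Hence
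$$-\frac{\partial g(y)}{\partial K_j}\ \ge\ \frac{\partial G(y)}{\partial K_j}\ \ge\ e^{-2\gamma}\sum_{x=0}^{j-1}\big(g(y-x)-g(x)\big).$$
Now sum over $k<y\le r$. For each $x$, the sum of $g(y-x)$ omits exactly $k$ of the terms $g(1),\dots,g(r)$. The terms $g(y)$ with $y\le k$ are nonincreasing in $t$. Therefore
$$-\frac{d\bar g}{dt}\ge e^{-2\gamma}u\,(\bar g-\alpha-\gamma k/r),$$
and integration gives the first claim. For the second, average $g(x)\le g(y)+g(|x-y|)$ over $1\le y\le r$. ∎

### B. Proof of Theorem III.1

Choose $0<\gamma\le\min\{\delta,\frac14\}$ and an integer $\lambda\ge2$ with $e^{2\gamma}\log(9\lambda)\le(1+\epsilon)\log\lambda$. Put $s_0=\gamma/(36\lambda)$. Next choose $k_0$ large, and then $b_0\ge8L$ large.

Call $K$ *$(k,s)$-good* if $G_K\ge1-s$ on $[0,k]$. We increase $K$ in stages, keeping $s\le2s_0$. At scale $k$, put $\eta=1/\log^2k$, and call the addition of $\eta b\mathbf p$ a *sprinkle*. Lemma III.2 with $h=1/(\eta v)$ and $a=\eta b$ gives the following rule.

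> $(\ast)$ If $X$ has atoms at most $1/v$ and $\mathbb EG_K(X)\ge1-s\ge\frac34$, then one sprinkle makes $K$ $(\lfloor\eta^3v\rfloor,s+2\eta)$-good.

To start, note that $\mu_0(h)=\tanh h$. Take $h$ with $\tanh^2h\ge1-s_0/2$. By Lemma III.2(ii), $K=\frac\epsilon2b\mathbf p$ is $(k_0,s_0)$-good when $b_0$ is large.

Apart from sprinkles, further couplings are withdrawn from a reserve that initially equals $b\mathbf p$. We maintain the following invariant: at scale $k$, the couplings withdrawn so far have total cost at most $(1+2\epsilon)\log k$.

Suppose that $K$ is $(k,s)$-good with $k_0\le k<R$. Let $k'=\lceil k^{1-\epsilon}\rceil$ and $\tau=\sum_{j>k}p_j$. Then
$$b\sum_{j\le k}jp_j+k'b\tau\ \ge\ bT(k')\ \ge\ (1+5\epsilon)\log k .$$
So one of the following two cases holds.

*Case 1: $b\sum_{j\le k}jp_j\ge(1+4\epsilon)\log k$.* The reserve still holds couplings on $[1,k]$ of cost at least $2\epsilon\log k$. Put $\alpha=-\log(1-s)\le\gamma/(9\lambda)$. By subadditivity, $g\le\gamma$ on $[0,r]$ with $r=9\lambda k$.

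Withdraw cost $e^{2\gamma}\log(9\lambda)$. Lemma III.3 gives $g\le\gamma/\lambda$ on $[0,r]$, and hence $g\le\gamma$ on $[0,\lambda r]$. We may thus replace $r$ by $\lambda r$. After $\lfloor\epsilon\log k/\log\lambda\rfloor$ such rounds we have $r\ge k^{1+\epsilon}$, at a cost of at most $(1+\epsilon)\epsilon\log k$.

A final withdrawal of cost $2\log(1/\eta)$ gives $\bar g\le\alpha+\eta$. By Jensen's inequality, the average of $G$ on $[1,r]$ is then at least $1-s-\eta$. By $(\ast)$, a sprinkle makes $K$ $(k^+,s+3\eta)$-good, where $k^+=\lfloor\eta^3k^{1+\epsilon}\rfloor$. The cost of this stage is at most $(1+\epsilon)\epsilon\log k+4\log\log k$. For large $k_0$ this is at most both $2\epsilon\log k$ and $(1+2\epsilon)\log(k^+/k)$. So the reserve suffices and the invariant is preserved.

*Case 2: $b\tau\ge k^{\epsilon-1}$.* Take $h=1/(\eta k)$. Lemma III.2(i) gives $\mu_K(h)^2\ge1-s-\eta$. Sprinkle once, and let $\Delta_j$ be as in part (ii). Put $N=\lceil3\eta^{-6}\rceil$ and
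$$X=j_1+\dots+j_i+z .$$
Here $i$ is uniform on $\{1,\dots,N\}$, the steps $j_1,\dots,j_N$ have law $p_j/\tau$ on $j>k$, and $z$ is a uniform integer in $[0,\eta^3k]$, all independently. We have $\mathbb E\Delta_{j_1}\le2h/(\eta b\tau)\le2\eta^{-2}k^{-\epsilon}$. Thus
$$\mathbb EG(X)\ \ge\ 1-s-\eta-8N\eta^{-2}k^{-\epsilon}-\eta\ \ge\ 1-s-3\eta .$$
Every step exceeds $k$, so given the steps, the value of $X$ determines $(i,z)$. The atoms of $X$ are therefore at most $1/(N\eta^3k)\le\eta^3/(3k)$. By $(\ast)$, a second sprinkle makes $K$ $(3k,s+5\eta)$-good.

In both cases the scale at least triples. The sum of the $\eta$'s is thus at most $\sum_{i\ge0}(\log k_0+i)^{-2}$, which is below $\min\{s_0/5,\epsilon/4\}$ for large $k_0$. Hence $s\le2s_0\le\delta$ throughout, and the sprinkles total at most $\frac\epsilon2b\mathbf p$. When the scale reaches $R$ we have $K\le(1+\epsilon)b\mathbf p$, which completes the proof. ∎

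## IV. Noisy reads: sufficiency

For bounded $W$, the analysis in [1] counts error patterns as paths in a trellis. We count them instead by assigning them disjoint events in the noiseless model.

### A. Counting error patterns

**Lemma IV.1.** *For each $0<\gamma\le\frac12$ there is $\delta>0$ with the following property. Let $\Gamma$ be a locally finite multigraph on $\mathbb Z$, let $b>0$, and let $u,v\in\mathbb Z$. Let $\mathcal A$ be a family of sets $A$, each with finite $d(A)$ and finite edge boundary $\partial_\Gamma A$, such that:*

1. *$u\in A$, $v\notin A$, and $A^c$ is connected in $\Gamma$;*
2. *some finite $\Gamma$-connected set $A^\circ\subseteq A$ contains $u$ and all inner endpoints of $\partial_\Gamma A$;*
3. *each point of $A^\circ$ is connected to $A^c$ in $\omega_b$ with probability at least $1-\delta$.*

*Then*
$$\sum_{A\in\mathcal A}\exp\big(-(1+\gamma)b\,d(A)-4\gamma|\partial_\Gamma A|\big)\le1 .$$

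*Proof.* Form $\omega$ by adding each edge of $\Gamma$ to $\omega_b$ independently with probability $\gamma$. Fix $A\in\mathcal A$, and write $\leftrightarrow$ for connection by edges of $\omega$ inside $A$.

Start with $X_0=\{u\}$. Given $X_{i-1}$, call $y\in A^\circ$ *attached* if $P(y\leftrightarrow X_{i-1})\ge1-\gamma$. If some point of $A^\circ$ is not attached, choose such a point $x_i$ that is $\Gamma$-adjacent to an attached one, and add it to obtain $X_i$. By Harris' inequality,
$$\gamma/2\le P(x_i\leftrightarrow X_{i-1})<1-\gamma .$$
The process stops after some number $t$ of steps, with all of $A^\circ$ attached.

We now bound $t$. Let $Y_i$ be $b$ times the weight of the pairs joining $A^c$ to the $\leftrightarrow$-cluster of $x_i$. Given the edges inside $A$, all these pairs are absent from $\omega_b$ with probability $e^{-Y_i}$. So condition 3 gives $\mathbb Ee^{-Y_i}\le\delta$. With $B=\log(\gamma/(2\delta))$, Markov's inequality gives $P(Y_i\le B)\le\gamma/2$.

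Thus, with probability at least $\gamma/2$, the cluster of $x_i$ avoids $X_{i-1}$ and has $Y_i>B$. Such clusters are distinct, so their values $Y_i$ sum to at most $b\,d(A)$. Taking expectations yields $t\le2b\,d(A)/(\gamma B)$. For $\delta$ small in terms of $\gamma$, it follows that $(\gamma/2)^t\ge e^{-\gamma b\,d(A)}$.

Let $E_A$ be the event that no edge of $\omega$ leaves $A$, and that $y\leftrightarrow u$ for every inner endpoint $y$ of $\partial_\Gamma A$. By independence and Harris' inequality,
$$P(E_A)\ge e^{-b\,d(A)}(1-\gamma)^{|\partial_\Gamma A|}\cdot(\gamma/2)^t(1-\gamma)^{|\partial_\Gamma A|} ,$$
which is at least the term of $A$ in the sum. On $E_A$, the set $A^c$ is the component of $v$ in $\Gamma$ after the $\omega$-cluster of $u$ is deleted. The events $E_A$ are therefore disjoint. ∎

### B. The upper bound in Theorem II.1(a)

Put $\beta=(1-\epsilon)cH$, $\xi=\xi(\beta)$ and $\Phi=\Phi_\ell(\beta)$. Fix $\gamma>0$ small in terms of $\epsilon$ and $\theta$. By (1), we may assume that $\ell\le\xi$ and that $c$ exceeds any given constant. Then $\xi\ge e^\beta$ is large as well.

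*Step 1: discarding long reads.* Deleting weights of total mass at most $1/(2L)$ at most doubles $L$, since we can condition the steps of Definition 1 to avoid them. We do this at most twice, and continue to write $L$.

If $\xi=\infty$, first discard the reads longer than some large $w$. This gives an instance with finite $\xi$, with $W$ conditioned on $W\le w$ and $c$ multiplied by $P(W\le w)$. As $w\to\infty$, each term of its $\Phi_\ell$ converges to the original term, and the $k$th term is at most $4\ell/k$ by (1). So it suffices to treat $\xi<\infty$.

Now discard the reads longer than $\xi$, whose mass is at most $T(\xi)/\xi\le(\log\xi)/\xi$. From here on, $\tilde T$, $d(A)$ and $\omega_b$ refer to the remaining weights. We claim that
$$\tilde T(k)\ge(1-\gamma)T(k)\qquad(k\le\xi). \tag{5}$$
For $k\le k_*=\lfloor\xi/\log^2\xi\rfloor$, the loss is at most $1/\log\xi\le\frac\gamma2T(k)$. For $k_*<k\le\xi$,
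$$\beta\tilde T(k)\ge(1-\tfrac\gamma2)\log k_*\ge(1-\gamma)\log\xi\ge(1-\gamma)\beta T(k).$$

*Step 2: a union bound.* Almost surely, $0$ and $\ell$ lie in a finite interval that no remaining read leaves. On this interval use a maximum-likelihood (ML) haplotype, that is, one agreeing with the most reads.

Let $\Gamma$ have one edge for each read, together with all edges $\{x,x+1\}$. Consider nonempty sets $A\subset\mathbb Z$ that are bounded above and have $e_1(A)<\infty$. Call $A$ a *bond* if both $A$ and $A^c$ are connected in $\Gamma$, and let $\pi(A)$ be the probability of this event. The event is independent of the reads on $\partial A$.

Suppose that ML misphases $0$ and $\ell$. Its finite set $D$ of wrong SNPs then contains exactly one of the two. Delete from $\Gamma$ the component of that SNP in $D$, and take the component of the other SNP in what remains. This set or its complement is a bond $A$ that separates $0$ from $\ell$ and satisfies $\partial_\Gamma A\subseteq\partial_\Gamma D$. Flipping the estimate on $A$ cannot increase the likelihood, so at least half of the reads on $\partial A$ are wrong. By the Chernoff bound for a Poisson race [1], this has probability at most $e^{-cH\,d(A)}$.

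Exactly $e_\ell(A)$ translates of $A$ separate $0$ from $\ell$. Summing over translation classes $[A]$, we obtain
$$P_e(\ell)\le\sum_{[A]}e_\ell(A)\,\pi(A)\,e^{-cH\,d(A)} . \tag{6}$$

Suppose that $\pi(A)>0$. No edge is longer than $\xi$, so every finite maximal interval of $A$ has length less than $\xi$. If $A$ is finite, let $k(A)$ be the largest of these lengths. Otherwise $A$ contains a left half-line, and we put $k(A)=\xi$. Counting the residue classes modulo $j$ that $A$ meets gives
$$d(A)\ge2\tilde T(k(A))\ \ (A\text{ finite}),\qquad d(A)\ge\tilde T(\xi)\ \ (A\text{ infinite}). \tag{7}$$
We always have $e_\ell\le\ell e_1$, and for finite $A$ also $e_\ell\le2|A|\le k(A)e_1$. Since $\ell\le\xi$, (2) gives
$$e_\ell(A)\le L\min\{\ell,k(A)\}\,d(A). \tag{8}$$

*Step 3: counting the bonds.* Let class $i$ consist of the sets with $\lceil\log_2k(A)\rceil=i$, and put $k_i=\min\{2^i,\xi\}$. Apply Theorem III.1 with $\gamma$ in place of $\epsilon$, with $\delta$ from Lemma IV.1, and with $R=k_i$. By (5), SNPs within distance $k_i$ are connected in $\omega_b$ with probability at least $1-\delta$, for some $b\le(1+O(\gamma))\Lambda_{k_i}+C$.

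For a bond $A$ of class $i$, let $A^\circ$ be the set of its points within distance $k_i$ of $A^c$. If $A$ is finite, then $A^\circ=A$. Otherwise $A^\circ$ is $A$ with its half-line shortened to the last $\xi$ points, and every edge leaving the half-line starts at one of those points. In both cases $A^\circ$ is connected and contains the inner endpoints of $\partial_\Gamma A$. So Lemma IV.1 applies, for each realization of $\Gamma$, to the bonds of class $i$ that contain $0$ and not $k_i$.

The set $A$ meets at least $k(A)$ residue classes modulo $k_i$, and has a last point in each. Hence at least $k(A)$ of its translates contain $0$ and not $k_i$. Now take expectations over $\Gamma$. By (2), $\mathbb E|\partial_\Gamma A|\le(c+L)d(A)$. Independence and Jensen's inequality give
$$\sum_{[A]\text{ in class }i}k(A)\,\pi(A)\,e^{-B_id(A)}\le1,\qquad B_i=(1+\gamma)b+4\gamma(c+L). \tag{9}$$
We have $\Lambda_{k_i}\le\Lambda_{k(A)}+\log2$, and $\Lambda_\xi\le\beta+\log2$ by (1). For small $\gamma$ and large $c$, it follows that
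$$cH-B_i\ge\beta-\Lambda_{k(A)}+\tfrac\epsilon2cH . \tag{10}$$

*Step 4: summing.* Write $k=k(A)$ and $d=d(A)$. We claim that
$$\min\{1,\ell/k\}\,e^{-(cH-B_i)d}\le\Phi\,e^{-\epsilon cHd/4}. \tag{11}$$
For infinite $A$, this follows from (10) and $\ell/\xi\le\Phi$. For finite $A$ we have $\Lambda_k<\beta$, and (5) and (7) give $(\beta-\Lambda_k+\frac\epsilon4cH)d\ge2(\beta-\Lambda_k)T(k)$. Let $r\le k$ attain $\Lambda_k$. Then
$$\min\{1,\ell/k\}\,e^{-2(\beta-\Lambda_k)T(k)}\le\min\{1,\ell/r\}\,r^2e^{-2\beta T(r)}\le\Phi ,$$
which proves (11).

Combining (6), (8), (9) and (11) gives
$$P_e(\ell)\le L\Phi\sum_{i\ge0}\ \sup_{A\text{ in class }i}d(A)\,e^{-\epsilon cHd(A)/4}.$$
In class $i$, (1), (5) and (7) give $cHd(A)\ge\frac12\beta T(k(A))\ge\frac{i-2}2\log2$. The series is therefore bounded by a constant. ∎

## V. Noisy reads: necessity

### A. Planting an ambiguous interval

Let $P$ be the law of the noise pattern, which lists the numbers of right and wrong reads on each pair. For a finite interval $I$, let $Q_I$ be the same law, except that on pairs of $\partial I$ both kinds of read have rate $cp_j\sqrt{\theta(1-\theta)}$. Then $dQ_I/dP=Z_{\partial I}$, where
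$$Z_F=e^{cH\,\mathrm{wt}(F)}\kappa^{N(F)},\qquad\kappa=\sqrt{(1-\theta)/\theta},$$
and $N(F)$ is the number of wrong reads minus the number of right reads on $F$.

**Lemma V.1.** *Let $I$ be a random interval, taking finitely many values, that contains $0$ and not $\ell$. Let $I'$ be an independent copy. Draw $I$, draw the noise from $Q_I$, and put $M=\mathbb E_{I'}Z_{\partial I\cap\partial I'}$. If $B\ge1$ and $M\le B$ with probability at least $1-\delta$, then*
$$P_e(\ell)\ge(\tfrac12-2\delta)\,\delta/B\qquad\text{and}\qquad P_e(\ell)\ge\tfrac12-\delta-\sqrt{B-1+2\delta}.$$

*Proof.* Under $Q_I$, flip the haplotype on $I$ and exchange right and wrong reads on $\partial I$. This preserves both the law and the observations, and it changes $S_0\oplus S_\ell$. So every estimator errs with probability exactly $\frac12$ under $\bar Q=\mathbb E_IQ_I$.

Let $Z=d\bar Q/dP=\mathbb E_{I'}Z_{\partial I'}$. Under $Q_I$, the conditional mean of $Z$ given the noise on $\partial I$ is $M$. Hence $\bar Q(Z>B/\delta)\le2\delta$, which gives the first bound.

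For the second, put $\tilde Z=\mathbb E_I[Z_{\partial I}\mathbf 1_{M\le B}]\le Z$. Then $\mathbb E_P\tilde Z\ge1-\delta$ and $\mathbb E_P\tilde Z^2\le\mathbb E_P[\tilde ZZ]\le B$. Therefore $\mathbb E_P|Z-1|\le\delta+\sqrt{B-1+2\delta}$. ∎

### B. Proof of Theorem II.1(b)

Let $\Psi(r)=(1-\frac\epsilon2)\log r-cHT(r)$ and $m=\lfloor(\frac\epsilon2\log k)^{1/2}\rfloor$. For $1\le i\le m$, let $R_i\le k$ be the least $r$ with $\Psi(r)\ge im$. Since $\Psi$ grows no faster than $\log r$, we have $R_1\ge e^m$ and $R_{i+1}\ge e^mR_i/2$. Each $R=R_i$ is a positive record of $\Psi$, so
$$cH\big(T(R)-T(r)\big)\le(1-\tfrac\epsilon2)\log\frac R{r\vee1}\qquad(0\le r\le R). \tag{12}$$
The increments of $T$ are the tail probabilities of $W$. Taking $r=\lfloor R/8\rfloor$ therefore gives
$$c\,P(W\ge R/4)\le C/R. \tag{13}$$

Choose $R$ uniformly from $R_1,\dots,R_m$. Let $I=[-a,b]$, where $a$ and $b$ are independent uniform integers in $[R/2,R]$. We bound $M$ by splitting according to the scale of $I'=[-a',b']$.

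*Different scales.* Call the two scales $R^-<R^+$. Every pair of $\partial I\cap\partial I'$ touches $[-R^-,R^-]$ and has length at least $R^+/4$. By (13), the set of all such pairs has $c\,\mathrm{wt}\le Ce^{-m}$. With probability at least $1-Cme^{-m}$, these sets carry no reads for any of the other $m-1$ scales. In that case $Z_{\partial I\cap\partial I'}\le\exp(Ce^{-m})$ for every $I'$ of a different scale.

*The same scale.* By (13), the pairs of $\partial I$ longer than $R$ have $c\,\mathrm{wt}\le C$. Their contribution to $\log Z_{\partial I\cap\partial I'}$ is at most $C$ plus $\log\kappa$ times the number of reads on them, and that number has bounded mean.

A pair of length at most $R$ lies in $\partial I\cap\partial I'$ exactly when it spans both left ends or both right ends. The set $F$ of those spanning both left ends satisfies
$$\mathrm{wt}(F)=\sum_{j\le R}p_j(j-|a-a'|)_+\le T(R)-T(|a-a'|).$$
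As $a'$ moves away from $a$ in either direction, these sets are nested. Along each of the two nested families, $N(F)$ is a symmetric continuous-time random walk evaluated at time $c\,\mathrm{wt}(F)$. By the strong law of large numbers,
$$\log Z_F\le Y+(1+\tfrac\epsilon2)cH\,\mathrm{wt}(F)$$
simultaneously along the family. Here $Y$ is finite, and its law depends only on $\epsilon$ and $\theta$. The right ends are handled in the same way.

By (12), with probability tending to $1$ as $m\to\infty$, every $I'$ of the same scale therefore satisfies
$$Z_{\partial I\cap\partial I'}\le\sqrt m\,\Big(\frac R{|a-a'|\vee1}\cdot\frac R{|b-b'|\vee1}\Big)^{1-\epsilon^2/4}.$$
The exponent is below $1$, so the average over $a'$ and $b'$ is at most $C\sqrt m$.

The two scales coincide with probability $1/m$. Hence $M\le\exp(Ce^{-m})+C/\sqrt m$ with probability tending to $1$. The second bound of Lemma V.1 completes the proof. ∎

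### C. The lower bound in Theorem II.1(a)

Put $\beta_i=(1+i\epsilon/3)cH$ for $i=1,2,3$, and $\xi_1=\xi(\beta_1)$. We first show that
$$P_e(\ell)\ge C^{-1}k\min\{k,\ell\}\,e^{-2\beta_2T(k)}\qquad(k\le\xi_1). \tag{14}$$

Fix $\gamma\le\frac16$, small in terms of $\epsilon$ and $\theta$. Let $m_1=\lceil\gamma k\rceil$ and $m_2=\min\{m_1,\ell\}$. Take $I=[-\lfloor k/2\rfloor-a,\,b]$, where $a$ and $b$ are independent and uniform on $\{0,\dots,m_1-1\}$ and $\{0,\dots,m_2-1\}$. Then $|I|\le k$.

The set $I\triangle I'$ consists of two intervals, of lengths $r_1=|a-a'|$ and $r_2=|b-b'|$, both at most $\gamma k$. They are more than $k/2$ apart, so the pairs joining them have weight at most $\gamma kP(W>k/2)\le2\gamma T(k)$. Hence
$$\mathrm{wt}(\partial I\cap\partial I')=\tfrac12\big(d(I)+d(I')-d(I\triangle I')\big)\le(2+2\gamma)T(k)-T(r_1)-T(r_2).$$

Under $Q_I$, the number $\nu$ of reads on $\partial I$ has mean at most $2cT(k)$. Given their positions, they are right or wrong by independent fair coins. As $I'$ varies, $\partial I'$ selects at most $(2\nu+1)^2$ different subsets of them. By the inequalities of Markov and Hoeffding, with probability at least $0.9$,
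$$\max_{I'}N(\partial I\cap\partial I')\log\kappa\le\gamma cT(k)+C .$$

For $1\le r<k$ we have $e^{-\beta_1T(r)}\le1/r$. So the average of $e^{-\beta_1T(r_i)}$ over $I'$ is at most $2(2+\log k)/m_i$. By (1), $(2+\log k)^2\le Ce^{\gamma cT(k)}$. Since $cH\le\beta_1$, with probability at least $0.9$ we have
$$M\le\frac{C\exp\big((2+2\gamma)\beta_1T(k)+2\gamma cT(k)\big)}{m_1m_2}\le\frac{Ce^{2\beta_2T(k)}}{k\min\{k,\ell\}} .$$
The first bound of Lemma V.1 now gives (14).

It remains to compare $P_e(\ell)$ with $\Phi_\ell(\beta_3)$. Suppose that $\ell\le\xi_1$. The terms with $k\le\xi_1$ are covered by (14). By (1), each later term is at most
$$2\ell e^{-\beta_3T(\xi_1)}\le2\ell\,\xi_1e^{-2\beta_2T(\xi_1)},$$
where we used $\beta_1+\beta_3=2\beta_2$. These terms are thus covered by (14) with $k=\xi_1$.

Suppose instead that $\ell>\xi_1$. Part (b) gives $P_e(\ell)\ge\frac14$ unless $\xi_1\le C$. In the latter case $c\le C$, and $P_e(\ell)\ge\frac12e^{-2c}$ because SNP $0$ may receive no reads. Since $\Phi_\ell\le4$, the proof of Theorem II.1 is complete. ∎

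## VI. Chromosomes of finite length

Now let the chromosome be $\{1,\dots,n\}$, so that only reads with both ends in it are observed. Let $f\le\frac12$ be the fraction of SNPs that an assembler gets wrong, up to a global flip.

**Theorem VI.1.** *Let $W\le w$ vary with $n$ and be $L$-aperiodic for a fixed $L$, with $w\,\mathbb EW=o(n)$. If $c\to\infty$ and $cH\ge(1+\epsilon)\Lambda_n$, then ML assembly has $\mathbb Ef\to0$. If $\Lambda_n\to\infty$ and $cH\le(1-\epsilon)\Lambda_n$, then every assembler has $\mathbb Ef\to\frac12$.*

*Proof.* The fraction of misphased ordered pairs of SNPs is $2f(1-f)$. Removing reads cannot help, so the second claim follows from Corollary II.2.

For the first claim, put $N=(nw\,\mathbb EW)^{1/2}=o(n)$. It suffices to extend Section IV-B to two SNPs at distance at least $N$ from both ends. As in Corollary II.2, we use it with $\beta>\Lambda_n$. Then $\xi>n$, and no read is discarded.

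Keep the unobserved reads in $\Gamma$ for the analysis. Since $D\subseteq[1,n]$, the bond $A$ of Step 2 is constant on each side of the chromosome. The unobserved pairs of $\partial A$ therefore span an end of the chromosome, and have weight at most $2\mathbb EW$.

Such pairs exist only if $A$ has a boundary point within distance $w$ of an end. The set $A$ also has a boundary point between the two SNPs, and consecutive boundary points of a bond are at most $w$ apart. In that case $e_1(A)\ge N/w-1$, and (2) gives $2\mathbb EW\le\gamma d(A)$ for large $n$. So the observed part of $\partial A$ always has weight at least $(1-\gamma)d(A)$. This loses at most $\gamma c$ in (10), and the rest of the proof is unchanged. ∎

**Remark 1.** The constant in Theorem II.1 is not optimized. When $\Lambda_\ell$ is bounded, our results show that bounded coverage suffices, but they do not locate the exact threshold.

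**Remark 2.** Dynamic programming over the reads that span each position [22] computes the ML assembly in polynomial time, with high probability, when $c\,\mathbb EW=O(\log n)$. We do not give an efficient assembler outside this regime.

## Appendix: Correlation inequalities

We recall the duplication argument of [16], [17]. Let $\sigma$ and $\sigma'$ be independent Ising configurations whose couplings and fields satisfy $J\ge J'\ge0$. Write $\sigma_A$ for a product of spins. Then every product of factors of the forms $\sigma_A-\sigma'_A$ and $1\pm\sigma_B\sigma'_B$ has nonnegative mean.

To see this, put $t_x=\sigma_x\sigma'_x$. Such a product equals a monomial in $\sigma$ times a nonnegative function of $t$. Given $t$, the configuration $\sigma$ is an Ising model with couplings and fields $J\pm J'\ge0$. The monomial thus has nonnegative conditional mean, by Griffiths' first inequality.

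For (3), give $\sigma$ the field $h$ and $\sigma'$ the field $0$, and expand
$$\big\langle(\sigma_x\sigma_{x+j}-\sigma'_x\sigma'_{x+j})(1\pm\sigma_0\sigma_x\sigma'_0\sigma'_x)\big\rangle\ge0 .$$

For (4), take two identical zero-field models and include the further factor $\sigma_0\sigma_y-\sigma'_0\sigma'_y$. Expanding gives
$$\mathrm{Cov}(\sigma_0\sigma_y,\ \sigma_x\sigma_{x+j})\ge|G(x)G(y-x-j)-G(x+j)G(y-x)| .$$
Inequality (4) follows, because $\partial G(y)/\partial K_j$ is half the sum of these covariances over $x$.
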